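\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\ZK}{\mathbb Z_K}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{A Short Proof of the Song--Cai--Shi Theorem on Coded Caching
with Polynomial Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holding $N$ files broadcasts to $K$ users, each of whom can
cache a fraction $\frac MN=1-\frac mK$ of the library. For integers
$2\leq m\leq K-1$ and $0\leq n\leq K-m$, Song, Cai and Shi gave a
coded caching scheme, computed its rate $R$ and subpacketization $F$
exactly, and showed that $F\leq K\binom{m+n}{n}$. We give a short,
self-contained proof of their full theorem. The formulas for $F$ and
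$R$, the cache size and the bound on $F$ all come from one
operation, the erasure of zeros from a binary word. The proof yields
the sharper bound $F\leq K\binom{m+n-1}{n}$. If $K-m\geq 2n+2$, this
bound is attained and $R=\frac{m-1}{n+1}$.
\end{abstract}

\section{Introduction}

In a $(K,M,N)$ caching system, a server with $N$ files reaches $K$
users over a noiseless broadcast link, and every user has storage
for $M$ files. The caches are filled during a \emph{placement
phase}, before any demand is known. In the \emph{delivery phase}
each user asks for one file, and a common broadcast must let all
users recover what they asked for. Two costs matter: the
\emph{rate} $R$, which is the worst-case length of the broadcast
measured in files, and the \emph{subpacketization} $F$, which is the
number of packets per file.

The model is due to Maddah-Ali and Niesen \cite{MN14}. When $t=KM/N$
is an integer, their scheme has $R=\frac{K-t}{t+1}$ and
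$F=\binom Kt$. For $N\geq K$, no scheme with uncoded placement has a
lower rate \cite{Wan16,Yu17}. However, $F$ is exponential in $K$ for
every fixed ratio $0<\frac MN<1$.

Smaller values of $F$ can be reached if a higher rate is accepted.
The known methods include user grouping \cite{Shanmugam16},
placement delivery arrays \cite{Yan17,Cheng19}, hypergraphs
\cite{Shangguan18} and Ruzsa--Szemer\'edi graphs \cite{Shanmugam17}.
Song, Cai and Shi \cite{SCS20} indexed the packets by what they
called the $(m)_\ell$-bounded subsets of $\ZK$. Their main theorem
\cite[Theorem~1]{SCS20} says that for $2\leq m\leq K-1$ and
$1\leq\ell\leq K-m+1$, the resulting scheme has
$$\frac MN=1-\frac mK,\quad F=\frac Km\,C_m,\quad
R=\frac{m}{m-1}\,\frac{C_{m-1}}{C_m},$$
where
\begin{equation}\label{eq-C}
C_j=\sum_{i=1}^{j}(-1)^{i-1}\binom ji\binom{K-1-i(\ell-1)}{j-1},
\end{equation}
and that $F\leq K\binom{m+n}{n}$ with $n=K-m+1-\ell$. For fixed $n$,
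this is polynomial in $K$.

The only earlier proof of this theorem that we know is the original
one. It represents subsets by vectors of cyclic differences,
determines the fibres of this many-to-one representation, and
computes how a vector changes when an element is removed. It then
obtains \eqref{eq-C} from a quoted formula for restricted
compositions \cite{Ratsaby08}, and bounds $F$ by a separate covering
argument.

In this paper we prove the whole theorem, for the same scheme,
without any of these steps. We describe a bounded set by the arc
that it \emph{misses}. The same arc is missed by all its subsets,
which is all that decoding needs. We then cut the cycle at a user,
so that the packets this user lacks become the binary words of a
given length and weight containing $\ell-1$ consecutive zeros.
Erasing such zeros gives the exact count and the upper bound
together. The proof has one lemma, and uses nothing beyond the
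inclusion--exclusion principle. It also improves the bound to
$F\leq K\binom{m+n-1}{n}$, which we show to be exact when
$K-m\geq 2n+2$.

The scheme and the theorem belong to \cite{SCS20}, and the XOR
delivery rule to \cite{MN14}. That a bounded set misses an arc is
shown in the proof of \cite[Lemma~3]{SCS20}, where it is used only
for the upper bound. We also keep the double count of incidences
from that proof. The sets that miss an arc had appeared before as
the faces of a nerve complex of circular arcs
\cite[Definition~3.2]{Adamaszek16}. That packets can be discarded
without harming decodability is familiar for placement delivery
arrays; see \cite[Remark~5]{Cheng19}. The counting technique is
classical. Erasure followed by inclusion--exclusion is the textbook
treatment of compositions with bounded parts, \eqref{eq-C} is a
discrete form of the circle-covering formula of Stevens
\cite{Stevens39}, and Abramson and Moser \cite{AM66} counted
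circular combinations by means of binary words. Our contribution is
to reduce the entire analysis to this one count.

Section II fixes the model and notation. Section III counts the
bounded subsets. Section IV recalls the scheme and proves the
theorem, and Section V concludes.

\section{Preliminaries}

We write $[j]=\{1,\dots,j\}$, and call a set of size $j$ a
$j$-subset. The \emph{weight} of a binary word is its number of
ones. For integers $a$ and $b\geq0$, the symbol $\binom ab$ denotes
the number of binary words of length $a$ and weight $b$. In
particular, $\binom ab=0$ whenever $a<b$, including when $a$ is
negative. Formula \eqref{eq-C} is read with this convention.

The users are the elements of $\ZK$, the integers modulo $K$. The
files are $\mathbf W_1,\dots,\mathbf W_N\in\mathbb F_2^F$, and their
coordinates are the \emph{packets}. A coded caching scheme with
subpacketization $F$ and rate $R$ has three parts.
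\begin{itemize}
\item[(i)] (Placement) User $k$ stores a function
$\mathbf Z_k\in\mathbb F_2^{MF}$ of the files.
\item[(ii)] (Delivery) For each demand vector
$\mathbf d=(d_k)_{k\in\ZK}\in[N]^K$, the server broadcasts a
function $\mathbf X_{\mathbf d}\in\mathbb F_2^{RF}$ of the files.
\item[(iii)] (Decoding) Knowing $\mathbf d$, user $k$ computes
$\mathbf W_{d_k}$ from $\mathbf Z_k$ and $\mathbf X_{\mathbf d}$.
\end{itemize}

\section{Counting Bounded Subsets of $\ZK$}

Throughout this section, $K\geq2$ and $j,\ell\in[K]$.

\begin{defn}\label{def-B}
A $j$-subset of $\ZK$ is \emph{$(j)_\ell$-bounded} if it is disjoint
from an arc $\{c+1,\dots,c+\ell-1\}$ for some $c\in\ZK$. (For
$\ell=1$ the arc is empty.) The family of these subsets is denoted
by $\B(j)$.
\end{defn}

\begin{rem}
This is the family $\B_{K,\ell}(j)$ of \cite{SCS20}. The definition
there asks that one of the $j$ cyclic differences between successive
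members, which sum to $K$, be at least $\ell$. A difference equal to
$a$ skips exactly $a-1$ consecutive non-members, so the two
definitions agree.
\end{rem}

\begin{lem}\label{lem-count}
Every $k\in\ZK$ belongs to exactly $C_j$ members of $\B(j)$, and
$$|\B(j)|=\frac Kj\,C_j\leq K\binom{K-\ell}{j-1}.$$
\end{lem}
\begin{IEEEproof}
Identify each $j$-subset containing $k$ with its indicator word on
$k+1,\dots,k+K-1$. This gives all words of length $K-1$ and weight
$j-1$. The ones of such a word cut its zeros into $j$ runs, possibly
empty, which we number from left to right. Let $E_r$ be the set of
words whose $r$th run has at least $\ell-1$ zeros. An arc missed by
the subset cannot contain $k$, so the bounded subsets containing $k$
correspond exactly to $E_1\cup\dots\cup E_j$.

Fix an $i$-subset $I$ of $[j]$, where $i\geq1$. Erasing $\ell-1$
zeros from each run numbered by $I$ maps $\bigcap_{r\in I}E_r$
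bijectively onto the words of length $K-1-i(\ell-1)$ and weight
$j-1$; the inverse puts the zeros back. Therefore
$$\Big|\bigcap_{r\in I}E_r\Big|=\binom{K-1-i(\ell-1)}{j-1}.$$
By inclusion--exclusion, the union of the $E_r$ has size $C_j$. Its
size is also at most $\sum_r|E_r|=j\binom{K-\ell}{j-1}$. Finally,
summing over $k$ counts each member of $\B(j)$ exactly $j$ times, so
$j|\B(j)|=KC_j$.
\end{IEEEproof}

\begin{exam}\label{ex-small}
Take $K=6$ and $\ell=3$. For $j=2$ we have
$E_1=\{00100,00010,00001\}$ and $E_2=\{10000,01000,00100\}$. Erasure
sends each of these sets onto $\{100,010,001\}$, and sends
$E_1\cap E_2$ onto $\{1\}$. Thus $C_2=3+3-1=5$ and $|\B(2)|=15$. For
$j=3$ a word has only three zeros, so $E_1,E_2,E_3$ are disjoint.
Thus $C_3=3\binom32=9$ and $|\B(3)|=18$.
\end{exam}

\section{The Caching Scheme and Its Subpacketization}

Let $K,m,\ell$ be integers with $2\leq m\leq K$ and
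$1\leq\ell\leq K-m+1$. The family $\B(m)$ is nonempty, since it
contains $\{0,\dots,m-1\}$. Split each file $\mathbf W_s$ into
packets $W_{s,S}$, one for each $S\in\B(m)$. For every other
$m$-subset $S$, put $W_{s,S}=0$. These zeros are only notation: they
are not part of the file and are never stored. With this convention,
the scheme of \cite{SCS20} reads as follows.

\textbf{Construction 1} (Song, Cai and Shi):
\begin{itemize}
\item[(i)] (Placement) User $k$ stores $W_{s,S}$ for all $s\in[N]$
and all $S\in\B(m)$ with $k\notin S$.
\item[(ii)] (Delivery) For every $T\in\B(m-1)$, the server sends
$$X_T=\bigoplus_{u\in\ZK\setminus T}W_{d_u,T\cup\{u\}}.$$
\item[(iii)] (Decoding) For $S\in\B(m)$ with $k\in S$, user $k$ sets
$T=S\setminus\{k\}$ and uses the identity
\begin{equation}\label{eq-dec}
W_{d_k,S}=X_T\oplus\bigoplus_{u\in\ZK\setminus S}W_{d_u,T\cup\{u\}}.
\end{equation}
\end{itemize}

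The following is \cite[Theorem~1]{SCS20}, together with the endpoint
$m=K$ and the first inequality in \eqref{eq-bound}.

\begin{thm}\label{thm-main}
Let $2\leq m\leq K$ and $1\leq\ell\leq K-m+1$. For every $N$,
Construction~1 is a coded caching scheme for the $(K,M,N)$ system
with $\frac MN=1-\frac mK$. It has
$$F=\frac Km\sum_{i=1}^m(-1)^{i-1}\binom mi
\binom{K-1-i(\ell-1)}{m-1}$$
and
$$R=\frac{m}{m-1}\,
\frac{\sum_{i=1}^{m-1}(-1)^{i-1}\binom{m-1}{i}
\binom{K-1-i(\ell-1)}{m-2}}
{\sum_{i=1}^m(-1)^{i-1}\binom mi\binom{K-1-i(\ell-1)}{m-1}}.$$
With $n=K-m+1-\ell$, it satisfies
\begin{equation}\label{eq-bound}
F\leq K\binom{m+n-1}{n}\leq K\binom{\left(1-\frac MN\right)K+n}{n}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Identity \eqref{eq-dec} is the definition of $X_T$ solved for the
term $u=k$, and user $k$ knows its right side. Indeed, $T$ misses
any arc that $S$ misses, so $X_T$ is sent. Each set $T\cup\{u\}$
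with $u\notin S$ omits $k$, so its packet is either cached or zero.
Hence user $k$ obtains every packet of $\mathbf W_{d_k}$ that it has
not cached.

The rest is read off from Lemma~\ref{lem-count}. A file has
$F=|\B(m)|=\frac KmC_m$ packets. Each user lacks $C_m=\frac mKF$ of
them, so $\frac MN=1-\frac mK$. The server sends
$RF=|\B(m-1)|=\frac{K}{m-1}C_{m-1}$ packets, which gives $R$.
Finally $F\leq K\binom{K-\ell}{m-1}$ and $K-\ell=m+n-1$, which gives
\eqref{eq-bound}.
\end{IEEEproof}

This completes the proof of the main theorem. It compares with the
original proof as follows.
\begin{itemize}
\item[1)] Lemma~1 of \cite{SCS20}, on the fibres of the
representation and their circular shifts, has no counterpart here.
Once the cycle is cut at $k$, a subset containing $k$ has just one
word.
\item[2)] Lemma~2 of \cite{SCS20} shows that removing an element
preserves boundedness. Here it is the remark that $T$ misses any arc
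that $S$ misses.
\item[3)] Lemma~3 of \cite{SCS20} counts the unbounded sets by
quoting \cite[Lemma~1.1]{Ratsaby08}, subtracts, and makes a second
argument for the upper bound. Here one bijection proves both
statements, and the bound is the first term of the exact formula.
It equals $\frac{m}{m+n}$ times the bound of \cite{SCS20}.
\end{itemize}

Fixing $n$ gives polynomial subpacketization. The first assertion
below is \cite[Theorem~2]{SCS20}. The second removes the alternating
sums, and for fixed $n$ and fixed $0<\frac MN<1$ it applies to all
large admissible $K$.

\begin{thm}\label{thm-poly}
Let $n\geq0$ be an integer, and suppose that
$m=K\left(1-\frac MN\right)$ is an integer with $2\leq m\leq K-n$.
Then Construction~1 with $\ell=K-m+1-n$ is a scheme for the
$(K,M,N)$ system with the rate given in Theorem~\ref{thm-main} and
with $F\leq K\binom{m+n}{n}\leq K^{n+1}$. If also $K-m\geq2n+2$,
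then
$$F=K\binom{m+n-1}{n}\quad\text{and}\quad R=\frac{m-1}{n+1}.$$
\end{thm}
\begin{IEEEproof}
We have $1\leq\ell\leq K-m+1$ and $m+n\leq K$, so the first
assertion follows from Theorem~\ref{thm-main}. If $K-m\geq2n+2$,
then $2(\ell-1)=2(K-m-n)\geq K-m+2$. Thus $K-1-i(\ell-1)\leq m-3$
for all $i\geq2$, and only the term $i=1$ remains in $C_m$ and in
$C_{m-1}$. Hence $F=K\binom{m+n-1}{m-1}$ and
$RF=K\binom{m+n-1}{m-2}$. Dividing gives $R=\frac{m-1}{n+1}$.
\end{IEEEproof}

The threshold $2n+2$ cannot be replaced by $2n+1$. For $K=6$, $m=3$
and $n=1$, Example~\ref{ex-small} gives $R=\frac{15}{18}$, whereas
$\frac{m-1}{n+1}=1$.

\section{Conclusions}

We have proved the theorem of Song, Cai and Shi over its whole
parameter range from a single count of binary words. The same count
sharpens their bound on $F$, and gives both $F$ and $R$ in closed
form when $KM/N\geq2n+2$. The scheme itself is unchanged. The closed
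form shows that its rate grows linearly in $K$ when $n$ and
$0<\frac MN<1$ are fixed. We have not addressed the question, raised
in \cite{SCS20}, of the best rate achievable with polynomial
subpacketization.

\end{document}
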